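# ORTHOGONAL SERIES THAT IDENTIFY HAMMERSTEIN SYSTEMS WITH NO UPPER BOUND ON THE NUMBER OF TERMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal series algorithms are known to converge when the number of terms $q(n)$ tends to infinity, but not too fast in relation to the number $n$ of observations. We construct complete orthonormal series for which the second requirement is superfluous. Under a boundedness assumption, the algorithm converges in probability for every $q(n)\to\infty$, at points where the non-linearity and the input density are continuous and the density is positive. If both are Hölder of order $s\le1$, one such series has error $O_P(1/(\ln n\,\ln\ln n\,\ln\ln\ln n\cdots))$ whenever $q(n)\ge n^a$, $a>0$. Others, when tuned, miss the rate $n^{-s/(2s+1)}$ by an arbitrarily slowly growing factor. For Gaussian white noise, the first rate cannot be improved and the growing factor cannot be removed.

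**Key Words.** Hammerstein system, non-parametric identification, orthogonal series, overfitting.

## 1. INTRODUCTION

This work concerns recovering the non-linear part of a Hammerstein system by a quotient of two empirical orthogonal expansions. The method has been studied by Greblicki [4], Pawlak [11], and Pawlak and Hasiewicz [12]. Greblicki and Śliwiński [6] gave a common treatment of its variants. In it, each series comes with its own restriction on the number of terms: $q^2/n\to0$ for the trigonometric and Legendre series, $q^6/n\to0$ for the Laguerre series, $q^{5/3}/n\to0$ for the Hermite series, and $4^q/n\to0$ for $q$ wavelet levels. Such restrictions can be relaxed, e.g. to $q/n\to0$ in the trigonometric case, see Greblicki and Pawlak [5].

All these results bound $q(n)$ from above, and the bound varies greatly with the series. We ask whether there is a complete orthonormal series which needs no such bound.

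The closest earlier result concerns a different estimate. Devroye, Györfi and Krzyżak [3] showed that the regression estimate with the Hilbert kernel $1/|u-v|$ converges although it has no bandwidth. Mitra and Sire [9] found its mean square error, of order $1/\ln n$, and Barzilai *et al.* [1] showed that other powers of $|u-v|$ fail. Belkin *et al.* [2] obtained optimal rates with singular kernels, but with a bandwidth matched to $n$. None of these kernels is the kernel of an orthogonal projection.

Under the assumptions of Section 2 we prove the following, pointwise and in probability.

1. Series needing no upper bound exist on a finite interval, the half line and the whole line. They satisfy the condition $\max|\varphi_k|=O(k^\delta)$ of [6] with every $\delta>0$ (Theorem 1).
2. For a Hölder characteristic and density, one of them has the rate $1/(\ln n\,\ln\ln n\,\ln\ln\ln n\cdots)$ for all $q(n)\ge n^a$. The product runs over all iterated logarithms exceeding 1 (Corollary 1). This is faster than the Hilbert kernel estimate. For Gaussian white noise, no series has a better rate valid for all sufficiently large $q(n)$ and all Lipschitz characteristics (Theorem 2).
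3. With a well chosen $q(n)$, a series needing no upper bound can come within any prescribed factor $\omega_n\to\infty$ of the optimal regression rate $n^{-s/(2s+1)}$, $s\le 1$, of Stone [13] (Corollary 2). For Gaussian white noise, the factor cannot be bounded (Theorem 3).

Spreading the mass of a kernel over many scales is the mechanism behind [3]. Our passage from kernels to projections is a form of Naimark's dilation, see [7]. Flattening functions with orthogonal matrices is a classical device, see [10].

## 2. THE IDENTIFIED SYSTEM

Let $\Delta$ be a bounded interval closed on the left and open on the right, or $[0,\infty)$, or the real line. The inputs $U_n\in\Delta$ are independent and have a density $f$. The output is

$$Y_n=\sum_{l=1}^\infty k_l\,m(U_{n-l})+Z_n,$$

where $\sum|k_l|<\infty$ and $\alpha=k_1\ne0$. The noise $\{Z_n\}$ is stationary and independent of the input. It has zero mean and finite variance, and $\mathrm E(Z_1+\dots+Z_n)^2=O(n)$. Throughout the paper,

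$$F=(1+m^2)f\quad\text{is bounded and integrable.}\tag{1}$$

This holds, for instance, if $f$ and $m$ are bounded, or if $f$ is Gaussian and $m$ is a polynomial. As in [6], the function to be recovered is

$$\mu(u)=\mathrm E\{Y_{n+1}\mid U_n=u\}=\alpha m(u)+\beta,\qquad \beta=\mathrm Em(U_0)\sum_{l\ge2}k_l .$$

For $0<s\le1$, we say that $(\mathrm H_s)$ holds if $f$ and $m$ are Hölder of order $s$ on every bounded subinterval of $\Delta$. The letter $C$ denotes constants which may change from line to line.

## 3. BASIC ALGORITHM

Given real functions $\varphi_0,\varphi_1,\dots$, complete and orthonormal in $L^2(\Delta)$, put $\Phi_q(u,v)=\sum_{k=0}^q\varphi_k(u)\varphi_k(v)$. The algorithm of [6] is

$$\hat\mu_{n,q}(u)=\frac{\sum_{i=1}^nY_{i+1}\Phi_q(u,U_i)}{\sum_{i=1}^n\Phi_q(u,U_i)},$$

where $q=q(n)$ is non-random. For a fixed $u$, we write $e_{n,q}=\hat\mu_{n,q}(u)-\mu(u)$. A zero denominator counts as an infinite error. We leave the algorithm as it is and choose only the series.

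We first design the kernels which $\Phi_q$ should imitate. Let $x_1,x_2,\dots$ be the binary digits of $x\in[0,1)$, with terminating expansions for dyadic rationals. The Walsh functions $w_S(x)=\prod_{l\in S}(-1)^{x_l}$, indexed by finite sets $S$ of positive integers, form an orthonormal basis. We put $\max\emptyset=0$. For a finite set $A$, let

$$H_A(x,x')=\sum_{S\subset A}w_S(x)w_S(x')=2^{|A|}\,\mathbf 1\{x_l=x'_l\text{ for all }l\in A\}.$$

Thus $H_A(x,\cdot)$ is a uniform density on a set of measure $2^{-|A|}$.

Fix a sequence such that

$$\tfrac13\ge\varepsilon_1\ge\varepsilon_2\ge\cdots\to0,\qquad\sum_l\varepsilon_l=\infty,\qquad\varepsilon_{l+1}/\varepsilon_l\to1.\tag{2}$$

Define $\nu_0=1$ and

$$\nu_l=e^{\varepsilon_1+\dots+\varepsilon_l},\qquad j(z)=\min\{l\ge0:\nu_l\ge z\},\qquad t_r=j(4^r).$$

Then

$$4^r\le\nu_{t_r}\le1.4\cdot4^r,\qquad 4r\le t_r<t_{r+1}.\tag{3}$$

Let $A(z)=\{1,\dots,j(z)\}$ and, for $0<z\le4^r$,

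$$A_r(z)=A(z)\cup\{t_r+1,\dots,t_r+j(2z)-j(z)\}.$$

The latter set has $j(2z)$ elements. Our kernels are

$$T_r=\frac1{3\cdot4^r}\left(\int_0^{4^{r+1}}H_{A(z)}\,dz-\int_0^{4^r}H_{A_r(z)}\,dz\right).\tag{4}$$

Both integrals are finite sums.

The idea is that $n$ observations miss the terms whose support has measure much smaller than $1/n$, and the quotient renormalizes the remaining ones. As $n$ grows, the first integral brings in narrower windows, a little at a time. The second cancels the wide windows with sparse copies of them, which the observations reach later.

**Lemma 1** *We have $T_r(x,x')=\sum_S\tau_r(S)w_S(x)w_S(x')$ with $0\le\tau_r(S)\le1$. Moreover, $\tau_r(S)=1$ if $\max S\le t_r$, and $\tau_r(S)=0$ if $\max S>t_{r+1}$.*

**Proof.** Let $d=j(3\cdot4^r)-t_r$. By (3), $\nu_{t_r+d}\ge2\nu_{t_r}$. Since $\varepsilon_l$ does not increase, $\nu_{l+d}\ge2\nu_l$ for all $l\le t_r$. Hence, for $z\le4^r$, we have $j(2z)\le j(z)+d$ and so $A_r(z)\subset A(3\cdot4^r)$.

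The number $3\cdot4^r\tau_r(S)$ is the difference of the lengths of the sets

$$\{0<z\le4^{r+1}:S\subset A(z)\}\quad\text{and}\quad\{0<z\le4^r:S\subset A_r(z)\}.$$

If $\max S\le t_r$, the first set is the union of the second and $(4^r,4^{r+1}]$. If $\max S>t_r$, the first set lies in $(4^r,4^{r+1}]$, and it contains $[3\cdot4^r,4^{r+1}]$ whenever the second is non-empty. If $\max S>t_{r+1}$, both sets are empty. ■

For a bounded half-open interval $I$, let $T_r^I$ be $T_r$ carried over to $I\times I$ by the affine map and divided by $|I|$. It is zero outside $I\times I$. The next lemma, proved in Appendix A, supplies our series.

**Lemma 2** *There exist a partition of $\Delta$ into bounded half-open intervals, a complete orthonormal series of step functions $\varphi_k$, and a non-decreasing sequence $r(q)$ taking all values $1,2,\dots$, with the following properties.*

*(a) $\max|\varphi_k|=O(k^\delta)$ for every $\delta>0$.*

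*(b) $\log_2q\le2t_{r(q)+2}^2$.*

*(c) Let $u$ lie in an interval $I$ of the partition. For large $q$, with $r=r(q)$ and some $\lambda=\lambda(q)\in[0,1]$,*

$$\Phi_q(u,\cdot)=(1-\lambda)T^I_{r-1}(u,\cdot)+\lambda T^I_r(u,\cdot)+R_q,$$

*where $\int|R_q|F=O(4^{-t_r})$ for every bounded integrable $F\ge0$.*

The series depends only on $\Delta$ and $\{\varepsilon_l\}$.

## 4. CONVERGENCE OF THE BASIC ALGORITHM

We begin with the part of $T_r$ which about $2^J$ observations can reach. For $x\in[0,1)$ and an integer $J\ge1$, put

$$y=\min(\nu_J,4^{r+1}),\qquad y'=\min(\nu_J/2,4^r),\qquad M=\frac{y-y'}{3\cdot4^r},$$

$$K=\frac1{y-y'}\left(\int_0^yH_{A(z)}(x,\cdot)\,dz-\int_0^{y'}H_{A_r(z)}(x,\cdot)\,dz\right).$$

Note that $y/4\le y'\le y/2$, $M\ge4^{-r}/6$ and $\int K=1$.

**Lemma 3** *(a) $T_r(x,\cdot)=MK$ outside a set of measure at most $3\cdot2^{-J}$.*

*(b) $\|K\|_2\le C\min(\varepsilon_J2^{J/2},\,2^{t_{r+1}/2})$.*

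*(c) If $\zeta$ is bounded, measurable and continuous at $x$, then $\int K\zeta\to\zeta(x)$ as $\min(r,J)\to\infty$.*

*(d) If $\zeta$ is Hölder of order $s$ on $[0,1)$, then $|\int K\zeta-\zeta(x)|\le C(2^{-st_r}+2^{-sj(\nu_J/4)})$.*

**Proof.** (a) The terms of (4) omitted from $MK$ correspond to sets of cardinality $l>J$. At most one set $A(z)$ has cardinality $l$. The condition $|A_r(z)|=l$ confines $\ln z$ to an interval of length $\varepsilon_l$. The numbers $\ln\nu_0,\dots,\ln\nu_l$ are at least $\varepsilon_l$ apart, so $j(z)$ takes at most two values there. Hence at most two sets $A_r(z)$ have cardinality $l$. The omitted supports have total measure at most $3\sum_{l>J}2^{-l}$.

(b) For $l\ge1$, the set $\{z\le y:j(z)=l\}$ has length at most $y\varepsilon_l$. Therefore

$$\|K\|_2\le\frac3y\int_0^y2^{j(z)/2}dz\le3+3\sum_{l=1}^{\min(J,t_{r+1})}\varepsilon_l2^{l/2}.$$

By (2), the ratio of consecutive terms tends to $\sqrt2$, which gives both bounds.

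(c) $K$ is a combination of densities with total absolute weight at most 3. For any fixed $l$, those with $z>\nu_l$ are supported within distance $2^{-l}$ of $x$. The others have absolute weight at most $4\nu_l/y$, which tends to zero.

(d) Write

$$(y-y')K=\int_{y'}^yH_{A(z)}(x,\cdot)\,dz+\int_0^{y'}\big(H_{A(z)}-H_{A_r(z)}\big)(x,\cdot)\,dz .$$

The densities in the first integral are supported within distance $2^{-j(y/4)}$ of $x$, and $j(y/4)=\min(t_r,j(\nu_J/4))$. The two densities in the second integral give equal mass to each dyadic interval of length $2^{-t_r}$. Their integrals against $\zeta$ thus differ by at most $C2^{-st_r}$. Since $y'\le y-y'$, the claim follows. ■

We now examine the algorithm with the series of Lemma 2. Let $f$ and $m$ be continuous at $u\in I$, and let $f(u)>0$. Denote

$$\hat f[\phi]=\frac1n\sum_{i=1}^n\phi(U_i),\qquad\hat g[\phi]=\frac1n\sum_{i=1}^n(Y_{i+1}-\mu(u))\phi(U_i).$$

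Take any $q=q(n)\to\infty$, and put $r=r(q(n))$ and $J_n=\lceil\log_2n\rceil$. Fix an integer $d\ge1$ and apply Lemma 3, with $J=J_n+d$, to both $T^I_{r-1}$ and $T^I_r$. Outside a set of measure at most $6|I|2^{-J}$, we get

$$\Phi_q(u,\cdot)=\bar M(\bar K+\bar R).$$

Here $\bar M\ge4^{-r}/6$, $\bar K$ is a convex combination of the two kernels $K$ carried over to $I$, and $\bar R=R_q/\bar M$. By (3),

$$\int|\bar R|F=O(4^{r-t_r})=O(2^{-t_r}).$$

The probability that one of $U_1,\dots,U_n$ falls in the exceptional set is at most $6|I|\,\|f\|_\infty2^{-d}$. If none does, then, by Lemma 3(b) and Lemma 6 in Appendix B,

$$e_{n,q}=\frac{\hat g[\bar K]+\hat g[\bar R]}{\hat f[\bar K]+\hat f[\bar R]}=\frac{\alpha\int\bar K\,(m-m(u))f+O_P(v_n+2^{-t_r})}{\int\bar Kf+O_P(v_n+2^{-t_r})},$$

where

$$v_n=\min\Big(\varepsilon_{J_n},\sqrt{2^{t_{r+1}}/n}\Big).$$

Observe that $v_n\to0$ however large $q(n)$ is.

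By (1), the functions $f$ and $(m-m(u))f$ are bounded. Lemma 3(c) shows that the integral in the denominator tends to $f(u)$ and that in the numerator to zero. Under $(\mathrm H_s)$, the latter is estimated by Lemma 3(d). Since $d$ is arbitrary, we have proved the following theorem.

**Theorem 1** *Let (2) hold and let the algorithm use the series of Lemma 2. For every sequence $q(n)\to\infty$,*

$$\hat\mu_{n,q(n)}(u)\to\alpha m(u)+\beta\quad\text{in probability}$$

*at every $u\in\Delta$ at which $f$ and $m$ are continuous and $f(u)>0$. If $(\mathrm H_s)$ also holds, then, with $r=r(q(n))$,*

$$e_{n,q(n)}=O_P\big(v_n+2^{-st_{r-1}}+2^{-sj(\nu_{J_n}/4)}\big).\tag{5}$$

## 5. PARTICULAR ALGORITHMS

Let $L(t)=1$ for $0\le t\le1$ and $L(t)=tL(\ln t)$ for $t>1$. Thus

$$L(\ln n)=\ln n\cdot\ln\ln n\cdot\ln\ln\ln n\cdots,$$

where only factors exceeding 1 are kept.

The function $L$ is continuous and non-decreasing, and $L(t)\ge t$. Away from the break points, $D(t)=tL'(t)/L(t)$ satisfies $D(t)=1+D(\ln t)/\ln t$. Hence $D=1$ on $(1,e)$, $D\le2$ on $(e,e^e)$ and, by induction, $D\le1+2/e$ afterwards. Consequently $L(t)/t^2$ does not increase. Finally,

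$$\int_t^{e^t}\frac{dv}{L(v)}=1\quad\text{for all }t\ge0,\tag{6}$$

because the left side equals 1 at $t=0$ and has zero derivative. It follows that $\varepsilon_l=\min(1/3,10/L(l))$ satisfies (2).

**Corollary 1** *Let $\varepsilon_l=\min(1/3,10/L(l))$. If $(\mathrm H_s)$ holds for some $s$, $f(u)>0$, and $q(n)\ge n^a$ for some $a>0$, then*

$$e_{n,q(n)}=O_P\big(1/L(\ln n)\big).$$

**Proof.** Suppose that $i\le k$, $\nu_k\le100\nu_i$ and $k$ is large. Then $i$ is large too, and

$$\int_i^k\frac{dv}{L(v)}\le\frac1{L(i)}+\frac{\ln100}{10}\le\frac12 .$$

By (6), $\int_{\ln k}^idv/L(v)\ge1/2$. Hence $i\ge\frac12L(\ln k)\ge\frac12\ln k\,\ln\ln k$, and so $2^{-si}\le k^{-4}$.

This applies to $(i,k)=(j(\nu_{J_n}/4),J_n)$ and, by (3), to $(i,k)=(t_{r-1},t_{r+2})$. In view of Lemma 2(b), the last two terms in (5) are $O(1/\ln^2n)$, and therefore $O(1/L(\ln n))$. The first is at most $10/L(\ln n)$. ■

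**Remark 1** The Hilbert kernel estimate does not have this rate. Take $Y_{i+1}=m(U_i)+Z_{i+1}$, a uniform input on $[0,1)$, $0<u<1$ and $m(v)=|v-u|$. Without noise, its error is $n/\sum_i|U_i-u|^{-1}=(1+o_P(1))/(2\ln n)$. With symmetric white noise, the error is at least this large with probability at least $1/2$.

**Corollary 2** *For every $\omega_n\to\infty$ there is a sequence (2) with the following property. For each $0<s\le1$ one can choose $q(n)\to\infty$ so that*

$$e_{n,q(n)}=O_P\big(\omega_n\,n^{-s/(2s+1)}\big)$$

*whenever $(\mathrm H_s)$ holds and $f(u)>0$.*

**Proof.** Let $1/\varepsilon_l$ grow from 3 to infinity, by steps not exceeding 1, so slowly that $2^{5/\varepsilon_{J_n}}=O(\omega_n)$. Then (2) holds.

Put $p=\lfloor(\log_2n)/(2s+1)\rfloor$. For large $n$, choose $q(n)$ so that $r=r(q(n))$ satisfies $4^{r+1}\le\nu_p<4^{r+2}$. Then $t_{r+1}\le p$, whence $v_n\le n^{-s/(2s+1)}$. Moreover, $j(\nu_{J_n}/4)\ge t_r$ and

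$$(p-t_{r-1})\,\varepsilon_{J_n}\le\ln(\nu_p/\nu_{t_{r-1}})\le\ln64<5 .$$

The last two terms in (5) are thus $O(2^{-sp}\omega_n)$. ■

**Remark 2** One series can nearly achieve both aims. Let $\varepsilon_l=(\ln l)/l$ for large $l$. Then $i\le k$ and $\nu_k\le100\nu_i$ imply $i/k\to1$ as $k\to\infty$. The two proofs above give the rate $n^{-s/(2s+1)+o(1)}$ for a tuned $q(n)$, and the rate $\ln\ln n/\ln n$ for every $q(n)\ge n^a$.

## 6. LOWER BOUNDS FOR ARBITRARY SERIES

In this section $\{\varphi_k\}$ is any real orthonormal series. We fix a point $u$, a bounded density $f$, the dynamics, and a Gaussian white noise of variance $\sigma^2>0$. Only $m$ varies.

Let $C^0$ be the Banach space of bounded continuous functions on $\Delta$. For $0<s\le1$, let $C^s$ be the Banach space of bounded Hölder functions of order $s$, normed by the supremum plus the Hölder constant. The function

$$m_h(v)=\max(0,\,1-|v-u|/h)$$

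has norm at most $1+h^{-s}$ in $C^s$.

Put $X_i=\Phi_q(u,U_i)$ and

$$\rho_{n,q}=\Big(\sum_{i=1}^nX_i^2\Big)^{1/2}\Big/\Big|\sum_{i=1}^nX_i\Big|,$$

with $\rho_{n,q}=\infty$ if the denominator vanishes. For $m=0$, the error given the inputs is centred normal with standard deviation $\sigma\rho_{n,q}$. Therefore

$$\mathrm P\{\rho_{n,q}>t\}\le2\,\mathrm P\{|e_{n,q}|>\sigma t/2\}\quad\text{for }m=0.\tag{7}$$

Let $U$ have density $f$ and let $X=\Phi_q(u,U)$. Since $U$ has no atoms, there are Borel sets $B_2\supset B_3\supset\cdots$ and numbers $a_n\ge0$ such that $\mathrm P\{U\in B_n\}=1/n$, while $|\Phi_q(u,\cdot)|$ is at least $a_n$ on $B_n$ and at most $a_n$ elsewhere. Denote

$$M_n=\mathrm E\{X;\,U\notin B_n\},\qquad K_n=X\,\mathbf 1\{U\notin B_n\}/M_n .$$

These objects also depend on $q$. The next lemma is a finite-sample counterpart of the criteria for relative stability of sums, cf. [8].

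**Lemma 4** *If $n\ge2$, $\eta\le1/10$ and $\mathrm P\{\rho_{n,q}>\eta\}\le1/6$, then $M_n\ne0$ and*

$$a_n\le2\eta n|M_n|,\qquad\mathrm EK_n^2\le16\eta^2n .$$

**Proof.** Let $v=n\mathrm E\{X^2;\,U\notin B_n\}$. With probability at least $1/e$, exactly one input lies in $B_n$. Condition on this event and on the index of that input. The sum of the other $X_i$ has mean $nM_n$ and variance at most $v$. The sum of their squares has mean $v$ and variance at most $a_n^2v$.

By Chebyshev's inequality, with conditional probability at least $1/2$, the first sum is within $2\sqrt v$ of $nM_n$ and the second is at least $v-2a_n\sqrt v$. Since $1/(2e)>1/6$, there is an outcome for which all this holds and $\rho_{n,q}\le\eta$.

For this outcome, let $V=(\sum_{i=1}^nX_i^2)^{1/2}$. Then $V>0$, $V\ge a_n$ and $V^2\ge(\sqrt v-a_n)^2$. Hence $\sqrt v\le2V$, and

$$V\le\eta\Big|\sum_{i=1}^nX_i\Big|\le\eta\,(V+n|M_n|+2\sqrt v)\le V/2+\eta n|M_n| .$$

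Thus $V\le2\eta n|M_n|$. Since $\mathrm EK_n^2=v/(nM_n^2)$, all claims follow. ■

**Lemma 5** *Let $q=q(n)$, let $0<\eta_n\to0$, and let $\mathrm P\{\rho_{n,q(n)}>\eta_n\}\le1/6$ for large $n$. Fix $0\le s\le1$ and $\delta_n\ge\eta_n$. If $e_{n,q(n)}=O_P(\delta_n)$ for each $m\in C^s$, then, for large $n$ and all $m\in C^s$,*

$$|\mathrm E\{K_nm(U)\}-m(u)|\le C\delta_n\|m\|_{C^s}.$$

**Proof.** Fix $m$. With probability at least $1/4$, no input lies in $B_n$. On this event, by Lemmas 4 and 6,

$$e_{n,q(n)}=\frac{\alpha\,(\mathrm E\{K_nm(U)\}-m(u))+O_P(\eta_n)}{1+O_P(\eta_n)} .$$

So the non-random number $\mathrm E\{K_nm(U)\}-m(u)$ is $O(\delta_n)$. It is a bounded linear functional of $m$, and the Banach–Steinhaus theorem completes the proof. ■

We can now show that the rate in Corollary 1 is the best possible.

**Theorem 2** *In the setting of this section, for every series and every sequence of integers $q_0(n)$, there exist $q(n)\ge q_0(n)$ and a bounded Lipschitz $m$ such that $L(\ln n)\,e_{n,q(n)}$ does not converge to zero in probability.*

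**Proof.** Suppose the contrary, and let $\eta_n=1/(20L(\log_2n))$. Since $L(t)/t^2$ does not increase, $L(\log_2n)\le3L(\ln n)$. By (7), for all large $n$,

$$\mathrm P\{\rho_{n,q}>\eta_n\}\le1/6\quad\text{for all }q\ge q_0(n),$$

since otherwise the offending values of $q$ would give a sequence contradicting our supposition with $m=0$.

Take $q(n)=\max_{n'\le n}q_0(n')$. Let $n=2^k$ with $k$ large, and let $i=\lceil\ln\ln k\rceil$. With $q=q(n)$ held fixed, Lemma 4 applies to all sample sizes $2^l$, $i\le l\le k$. By (6),

$$\sum_{l=i+1}^k\eta_{2^l}\le\frac1{20}\int_{\ln\ln k}^k\frac{dv}{L(v)}=\frac1{10}.$$

Let $W=\mathrm E\{|K_n|;\,U\in B_{2^i}\}$, which is finite. For $i\le l\le k$, we have $|M_{2^l}|\le(1+W)|M_n|$. The set $B_{2^{l-1}}\setminus B_{2^l}$ has probability $2^{-l}$, so

$$W\le\sum_{l=i+1}^k\frac{2^{-l}a_{2^l}}{|M_n|}\le2(1+W)\sum_{l=i+1}^k\eta_{2^l}\le\frac{1+W}5 .$$

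Hence $W\le1/4$. For $U\notin B_{2^i}$, it follows that

$$|K_n|\le a_{2^i}/|M_n|\le2\eta_{2^i}2^i(1+W)\le2^i/8 .$$

With $h=2^{-i}/\|f\|_\infty$, we obtain $\mathrm E\{|K_n|;\,|U-u|\le h\}\le1/2$. Lemma 5, with $s=1$ and $\delta_n=\eta_n$, now gives

$$\frac12\le|\mathrm E\{K_nm_h(U)\}-m_h(u)|\le C\eta_n(1+1/h)\le\frac{C\ln k}{L(k)} .$$

This is false for large $k$. ■

Nor can $\omega_n$ be removed from Corollary 2.

**Theorem 3** *In the setting of this section, suppose that $e_{n,q(n)}\to0$ in probability for every $m\in C^0$ and every $q(n)\to\infty$. Then, for every $0<s\le1$ and every $q(n)\to\infty$, there is $m\in C^s$ for which $e_{n,q(n)}$ is not $O_P(n^{-s/(2s+1)})$.*

**Proof.** Put $h=n^{-1/(2s+1)}$, and suppose that some $q(n)\to\infty$ gives $e_{n,q(n)}=O_P(h^s)$ for all $m\in C^s$. By (7), Lemmas 4 and 5 apply with $\eta_n=Ch^s$.

Lemma 4 gives $\mathrm EK_n^2\le C_1/h$. Lemma 5 for $C^0$, with $\delta_n=1$, gives $\mathrm E|K_n|\le C_2$. Lemma 5 for $C^s$ gives $|\mathrm E\{K_nm_{bh}(U)\}-1|\le C(h^s+b^{-s})$ for every $b>0$. So, for a large constant $b$ and all large $n$,

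$$\mathrm E\{|K_n|;\,|U-u|\le bh\}\ge1/2 .\tag{8}$$

Now use the same $q=q(n)$ with the smaller sample size $n'=\lceil16C_1/h\rceil$. By the Cauchy–Schwarz inequality, $\mathrm E\{|K_n|;\,U\in B_{n'}\}\le1/4$.

The hypothesis of the theorem and (7) imply that $\rho_{n',q}\to0$ in probability as $\min(n',q)\to\infty$. Indeed, any sequence of such pairs has a subsequence lying on the graph of a single sequence tending to infinity. Lemma 4 therefore gives $a_{n'}=o(n'|M_{n'}|)$. Also, $|M_{n'}/M_n|\le\mathrm E|K_n|\le C_2$. Thus $|K_n|=o(1/h)$ uniformly on $\{U\notin B_{n'}\}$.

Since $f$ is bounded, the left side of (8) is at most $1/4+o(1)$, a contradiction. ■

## CONCLUSIONS

The need to limit the number of terms is a property of the series employed, and for suitable complete orthonormal series it disappears. For Gaussian white noise and Hölder characteristics we have found the cost of this. The best rate that can be guaranteed for all sufficiently large $q(n)$ is $1/L(\ln n)$. The tuned rate must lose an unbounded factor, which may grow arbitrarily slowly. Our results are pointwise and in probability, and we make no claim about the mean square error. The series constructed here use very many terms and are not proposed for computation.

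## APPENDIX

### A ORTHOGONAL FUNCTIONS

Here we prove Lemma 2. Each Walsh function enters the partial sums gradually. Orthonormality is preserved with auxiliary functions whose contribution to the estimate is negligible.

**Partition.** Let $\Lambda_0=\emptyset$. For $r\ge1$, let $\Lambda_r$ consist of those pairs $(i,S)$ with $1\le i\le r$, $S\ne\emptyset$ and $\max S\le t_{r+1}$ which belong to no earlier $\Lambda_{r'}$. Put

$$\sigma_r=2^{t_{r+1}},\quad N_r=2^{t_{r+2}^2},\quad d_r=|\Lambda_{r-1}|+|\Lambda_r|,\quad D_r=|\Lambda_r|+d_r(N_r-1).$$

Then $1\le d_r\le r\sigma_r$ and $D_r\le r\sigma_rN_r$.

Tile $\Delta$ with half-open intervals $I_1,I_2,\dots$, laid from left to right, or alternately on both sides of the origin if $\Delta$ is the whole line. The first $D_1$ intervals form group 1, the next $D_2$ form group 2, and so on. If $\Delta$ is bounded, each interval of group $r$ has length $c\sigma_r^{-6}/D_r$, where $c\sum_r\sigma_r^{-6}=|\Delta|$. Otherwise it has length $\sigma_r^6$.

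Let $\mathcal H_r$ be the span of the indicators of the intervals in group $r$. If $h\in\mathcal H_r$ and $\|h\|_2\le1$, then $\|h\|_1\le\sqrt c\,\sigma_r^{-3}$ in the bounded case and $\|h\|_\infty\le\sigma_r^{-3}$ in the other. In both cases,

$$\int|h|F\le C\sigma_r^{-3}.\tag{9}$$

**Series.** Let $w_{i,S}$ be $w_S$ carried over to $I_i$ and normalized. These functions form an orthonormal basis of $L^2(\Delta)$. We call the normalized indicators $w_{i,\emptyset}$ auxiliary.

First, to each $w=w_{i,S}$ with $(i,S)\in\Lambda_r$ assign its own auxiliary function $h_w$ from group $r$. With $\tau=\tau_r(S)$ from Lemma 1, replace the pair $w,h_w$ by

$$w'=\sqrt\tau\,w+\sqrt{1-\tau}\,h_w,\qquad w''=\sqrt{1-\tau}\,w-\sqrt\tau\,h_w .$$

Let $\Psi_r$ consist of the functions $w'$ coming from $\Lambda_r$ and the functions $w''$ coming from $\Lambda_{r-1}$. It has $d_r$ elements.

Next, to each $\psi\in\Psi_r$ assign its own $N_r-1$ unused auxiliary functions $h_{\psi,2},\dots,h_{\psi,N_r}$ from group $r$. This exhausts the group. Let $(\chi_{ab})$ be a Hadamard matrix of order $N_r$ whose first column consists of ones. Replace $\psi$ and its auxiliary functions by

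$$\psi^{(a)}=N_r^{-1/2}\Big(\psi+\sum_{b=2}^{N_r}\chi_{ab}h_{\psi,b}\Big),\qquad a=1,\dots,N_r .$$

Block $r$ lists all $\psi^{(1)}$ with $\psi\in\Psi_r$, then all $\psi^{(2)}$, and so on. The series $\varphi_0,\varphi_1,\dots$ consists of blocks $1,2,\dots$, and $r(q)$ is the number of the block containing $\varphi_q$. Both steps apply orthogonal matrices to disjoint finite subsets of an orthonormal basis, so the series is complete and orthonormal.

**Properties (a) and (b).** Block $r$ involves only intervals from groups $1,\dots,r$. Their lengths are at least $1/(Cr\sigma_r^7N_r)$. Since the functions $h_{\psi,b}$ have disjoint supports,

$$\max|\psi^{(a)}|\le C(r\sigma_r^7)^{1/2}\le C\,16^{t_{r+1}}.$$

Every index $k$ in block $r\ge2$ satisfies $k\ge N_{r-1}=2^{t_{r+1}^2}$. Hence $\max|\varphi_k|\le C\,16^{\sqrt{\log_2k}}$, which gives (a). The first $r$ blocks contain at most $r^2\sigma_rN_r\le N_r^2$ functions, which gives (b).

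**Property (c).** Let $u\in I_i$, and let $P_q$ be the orthogonal projection onto the span of $\varphi_0,\dots,\varphi_q$. Each $\varphi_k$ is a finite combination of the original basis functions. Hence, pointwise,

$$\Phi_q(u,\cdot)=\sum_Sw_{i,S}(u)\,P_qw_{i,S}.\tag{10}$$

Let $r=r(q)\ge i+2$, let $\varphi_q$ have superscript $a$, and put $\lambda=a/N_r$. The projection $P_q$ fixes the elements of $\Psi_{r'}$ for $r'<r$ and annihilates them for $r'>r$. For $\psi\in\Psi_r$,

$$P_q\psi-\lambda_\psi\psi\in\mathcal H_r,\qquad\text{where }\lambda_\psi\in\{\lambda,\ \lambda-1/N_r\}.$$

Using $w=\sqrt\tau\,w'+\sqrt{1-\tau}\,w''$, we find four cases for $w=w_{i,S}$.

- If $\max S\le t_{r-1}$, then $w$ lies in the span of the first $r-1$ blocks, and $P_qw=w$. This includes $S=\emptyset$, since $I_i$ belongs to a group with number at most $r-2$.
- If $t_{r-1}<\max S\le t_r$, then $(i,S)\in\Lambda_{r-1}$. With $\tau=\tau_{r-1}(S)$, we get $P_qw=(\tau+(1-\tau)\lambda_{w''})w+h$, where $h\in\mathcal H_{r-1}+\mathcal H_r$. There are at most $\sigma_{r-1}$ such sets $S$.
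- If $t_r<\max S\le t_{r+1}$, then $(i,S)\in\Lambda_r$ and $P_qw=\tau_r(S)\lambda_{w'}w+h$, where $h\in\mathcal H_r$. There are at most $\sigma_r$ such sets.
- If $\max S>t_{r+1}$, then $P_qw=0$.

Each $h$ above is orthogonal to $w$, so $\|h\|_2\le1$. By Lemma 1, the coefficient of $w$ equals $(1-\lambda)\tau_{r-1}(S)+\lambda\tau_r(S)$ in the first and last cases, and differs from it by at most $1/N_r$ in the other two. From (9) and (10),

$$\int|R_q|F\le C\big(\sigma_r/N_r+\sigma_{r-1}^{-2}+\sigma_r^{-2}\big)=O(4^{-t_r}).\qquad■$$

### B HAMMERSTEIN SYSTEM

The following bounds are of the kind used in [4, 6].

**Lemma 6** *For every bounded Borel function $\phi$,*

$$\mathrm E\hat f[\phi]=\int\phi f,\qquad\mathrm E\hat g[\phi]=\alpha\int\phi\,(m-m(u))f,$$

$$\mathrm E|\hat f[\phi]|+\mathrm E|\hat g[\phi]|\le C\int|\phi|F,\qquad\operatorname{var}\hat f[\phi]+\operatorname{var}\hat g[\phi]\le\frac Cn\int\phi^2F,$$

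*where $C$ does not depend on $n$ or $\phi$.*

**Proof.** The claims about $\hat f$ are immediate. With $\bar m=m-\mathrm Em(U_0)$,

$$Y_{i+1}-\mu(u)=\alpha(m(U_i)-m(u))+\sum_{l\ge2}k_l\bar m(U_{i+1-l})+Z_{i+1}.$$

The last two terms are centred, square integrable and independent of $U_i$. This gives the mean and the first absolute moment.

For the variance, multiply by $\phi(U_i)$, sum over $i$, and treat the terms separately. The first term yields independent summands. For a fixed $l\ge2$, the summands $\bar m(U_{i+1-l})\phi(U_i)$ with indices $i$ and $i'$ are independent unless $|i-i'|\in\{0,l-1\}$. Their sum therefore has variance at most $3n\,\mathrm E\bar m^2(U_0)\int\phi^2f$. Finally,

$$\operatorname{var}\sum_{i=1}^nZ_{i+1}\phi(U_i)=n\,\mathrm EZ_0^2\operatorname{var}\phi(U_0)+(\mathrm E\phi(U_0))^2\,\mathrm E\Big(\sum_{i=1}^nZ_{i+1}\Big)^2\le Cn\int\phi^2f .$$

Minkowski's inequality and $\sum|k_l|<\infty$ complete the proof. ■
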